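# Tuning the Temperature of Soft QMDP Can Be Harder Than Solving the POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft QMDP is a maximum entropy method for partially observable Markov decision processes (POMDPs) that computes one $\alpha$-vector per action and acts greedily on the belief. Its return can depend strongly on a temperature parameter. We show that selecting this parameter is intractable in the worst case, even when an optimal or nearly optimal policy can be written down directly.

We first construct a two-action MDP with $3n+3$ states that has at least $2^n$ different greedy policies as the temperature varies. For every fixed discount factor and $\varepsilon\in(0,1)$, we deduce that it is NP-hard to decide whether some temperature makes soft QMDP optimal or every temperature attains at most an $\varepsilon$ fraction of the optimal return. These two results concern the exact fixed point.

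We then construct a single POMDP for which only the initial belief and the effective horizon $H$ are inputs. Tuning it is NP-hard when $H$ is given in unary and NEXP-hard when $H$ is given in binary. The NP-hardness persists when the $\alpha$-vectors are computed to $O(H)$ bits.

Finally, we replace the greedy action by a softmax action at the same temperature. For a fixed accuracy, action set and temperature range, $O(H^{3/2})$ candidate temperatures then suffice. This exponent is optimal for model-independent grids, already with four actions.

## 1 Introduction

POMDPs model sequential decisions made with incomplete information about the state. Solving them is PSPACE-hard over a finite horizon [2], and natural infinite-horizon questions are undecidable [3]. This motivates inexpensive approximations such as QMDP [4] and the fast informed bound (FIB) [5], which keep a single $\alpha$-vector for each action.

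Park, Shin and Yang [1] introduced *soft QMDP*, which replaces the maximum in QMDP by a soft maximum at temperature $\tau$. They proved that a safeguarded Anderson acceleration scheme converges to its fixed point. The regularization was introduced for speed, but it also changed the quality of the policy. With $\tau$ chosen from three candidates, the reward from a fixed initial belief rose from about $-16$ to about $-7$ on their *tag* benchmark, and from about $-44$ to about $681$ on *underwater*. They proposed adaptive selection of $\tau$ as future work. A temperature must also be chosen in entropy-regularized point-based methods [6].

The objective of this work is to determine how far soft QMDP can be improved in this direction. The search is one-dimensional, and each candidate only requires the fixed point of a contraction. One might therefore expect an efficient rule that competes with the best temperature. We show that no such rule exists unless P = NP.

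Analyses of the regularization error, such as [1], [7], [8], compare the regularized solution with the solution of the fully observable problem. They do not control the return of the belief-based policy. Optimization over memoryless policies and finite controllers is known to be NP-hard [9]–[11], but the number of free parameters in those problems grows with the instance. Exponentially long regularization paths are known for support vector machines [12] and the Lasso [13], and fractal objectives arise in policy optimization [14]. To our knowledge, neither an exponential lower bound for the greedy policies along the entropy regularization path nor the hardness of temperature selection has been established.

Our constructions use several existing ideas. Repeated folding of an interval produces exponentially many oscillations [15], and the digits of one parameter can store arbitrary data [16]. Forcing a policy to answer repeated questions consistently is the idea behind [9]. We encode stacks as Siegelmann and Sontag do [17], and we embed signed matrices in stochastic ones following Turakainen [18]. Chazelle [19] showed that stochastic matrices selected by linear tests on the current distribution can produce chaos. In our setting the tests cannot be prescribed, because they must emerge from the soft Bellman equation at all temperatures simultaneously.

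Our contributions are as follows:

1. We construct an MDP with $3n+3$ states whose exact soft solutions induce at least $2^n$ greedy policies, for every discount factor (Section 4.1).
2. For every fixed discount factor, we prove that the best return of exact soft QMDP is NP-hard to approximate within any constant factor (Section 4.2).
3. We prove NP-hardness and NEXP-hardness on one fixed POMDP, for unary and binary horizons respectively. The former also holds for inexact fixed points (Section 5).
4. For softmax execution on a bounded temperature range, we give a randomized tuning algorithm that is polynomial in the model size and the horizon. We also determine the optimal horizon exponent of a model-independent grid (Section 6).

## 2 Background

This section fixes notation and states the two facts from complexity theory that we use.

### 2.1 Partially Observable Markov Decision Processes

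A POMDP $(S,A,T,R,Z,O,\gamma)$ consists of finite sets of states, actions and observations, a transition function $T(s,a,s')$, a reward $R(s,a)$, an observation function $O(s',a,z)$ and a discount factor $\gamma\in(0,1)$. We assume $|A|\ge2$ and $|R|\le1$, and we write
$$H:=\frac1{1-\gamma},\qquad \Lambda:=\frac{\gamma\ln|A|}{1-\gamma}.$$

Given an initial belief $b_0$, the belief $b_t$ is the conditional law of $s_t$ given the past actions and observations. The *return* of a policy is
$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[-1,1].$$
The optimal return is denoted by $J^\star$.

### 2.2 Soft QMDP

For $\tau>0$, the soft QMDP operator of [1] is
$$(F_\tau\alpha)(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\,\tau\ln\sum_{a'}e^{\alpha(s',a')/\tau}. \tag{1}$$
It is a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $\alpha_\tau$ be its fixed point and put $\alpha_{\tau,a}:=\alpha_\tau(\cdot,a)$. The soft QMDP policy plays
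$$a_t\in\arg\max_{a}\ b_t^\top\alpha_{\tau,a}, \tag{2}$$
and its return is denoted by $J(\tau)$. Our hardness results use $A=\{-1,+1\}$, with ties resolved in favor of $+1$.

### 2.3 Hard Problems

**Fact 1** (PCP theorem [20], [21]). *There is a constant $\eta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $1-\eta$ fraction of the clauses.*

The next fact is the standard simulation of a universal machine's tape by two stacks [22].

**Fact 2.** *There is a nondeterministic machine $\mathcal U$ with two binary stacks that has the following property. For every nondeterministic Turing machine $\mathcal N$, there are a polynomial $p$ and a polynomial-time encoding of inputs such that $\mathcal U$ has an accepting run on the encoding of $x$ if and only if $\mathcal N$ accepts $x$. If all runs of $\mathcal N$ on $x$ halt within $t$ steps, then all runs of $\mathcal U$ on this encoding halt within $p(t+|x|)$ steps.*

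## 3 Entropy Regularization with a Hidden Coin

All of our POMDPs belong to one family, in which the behavior of soft QMDP and its return can be designed separately.

### 3.1 Coin POMDPs

Let each action have a sign $\operatorname{sg}(a)\in\{\pm1\}$, with both signs equally frequent. When $A=\{\pm1\}$, we take $\operatorname{sg}(a)=a$. A *coin POMDP* is specified by:

- a finite set $Y$ of *base states* with a transition function $P(y,a,y')$;
- a *stake* $\kappa(y)\in\{0,\frac12,1\}$ for each $y$, such that $P(y,a,\cdot)$ is independent of $a$ whenever $\kappa(y)>0$;
- a partition of $Y$ into *open* and *closed* states, and a label for each closed state.

The state is $(y,c)$, where $c\in\{\pm1\}$ is a fair coin drawn afresh at every stage. The reward is $\kappa(y)\,c\operatorname{sg}(a)$. On reaching an open state the agent observes $(y,c)$, and on reaching a closed state it observes only the label. Labels differ from all observations made at open states. The initial base state is closed.

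Let $u:Y\to\mathbb R$ be the solution of
$$u(y)=\ln\Big(\frac1{|A|}\sum_a e^{\kappa(y)\operatorname{sg}(a)/\tau+g(y,a)}\Big),\qquad g(y,a):=\gamma\sum_{y'}P(y,a,y')u(y'). \tag{3}$$
The right-hand side is a $\gamma$-contraction in $u$, and it preserves nonnegativity by Jensen's inequality. Thus $u$ exists, is unique and is nonnegative.

**Lemma 1.** *The following statements hold in every coin POMDP.*

1. *The soft QMDP solution is $\alpha_\tau((y,c),a)=\kappa(y)c\operatorname{sg}(a)+\tau g(y,a)+\tau\Lambda$.*
2. *If the current base state is closed, then $b_t^\top\alpha_{\tau,a}=\tau\,\mathbb E_{b_t}[g(y,a)]+\tau\Lambda$, and every action has conditional expected reward zero.*
3. *The return of any policy is at most*
$$(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\kappa(y_t)\mathbf 1\{y_t\text{ is open}\}, \tag{4}$$
*where the expectation is taken under that policy. Equality holds if the policy matches the coin at every open state with positive stake, as the policy (2) does.*

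The proof is given in Appendix A. We will repeatedly use the notation
$$L(x):=\ln\cosh x,\qquad \theta(\tau):=\frac{L(1/\tau)}{L(1/(2\tau))},\qquad I:=[1/5,\,1],$$
and the identity $\ln\big(\frac12e^{o+d}+\frac12e^{o-d}\big)=o+L(d)$. The function $\theta$ is continuous, with $\theta(1/5)=2.37\ldots$ and $\theta(1)=3.61\ldots$. Hence
$$\theta(I)\supset[5/2,\,7/2]. \tag{5}$$

### 3.2 Why Can One Temperature Encode a Hard Problem?

Equation (3) does not depend on which states are open, because soft QMDP plans as if it will always see the coin. The return, in contrast, is earned only at open states. We can therefore let the environment examine the agent's actions and reveal the coin only if they pass a test. The prospect of passing has no effect on the $\alpha$-vectors. The actions are dictated by the temperature, which then plays the role of a proof submitted to the test.

## 4 Temperature Selection with a Fixed Discount Factor

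We first show that the soft Bellman equation can extract $n$ arbitrary bits from the temperature. We then let the environment check a few of them.

### 4.1 An Exponentially Long Regularization Path

The *ladder* has base states $(i,j)$, where $0\le i\le n$ and $j\in\{1,2,3\}$. The states $(0,1)$, $(0,2)$ and $(0,3)$ have stakes $1$, $\frac12$ and $0$, and all three move to $(0,3)$. The remaining states have stake zero and transitions
$$P\big((i,j),a,(i-1,j')\big)=\tfrac13\big(1+a\,w_{i,j}(j')\big),$$
with the following weights.

| | $w_{i,1}$ | $w_{i,2}$ | $w_{i,3}$ |
|---|---|---|---|
| $i=1$ | $(\frac13,-1,\frac23)$ | $(0,\frac16,-\frac16)$ | $(0,0,0)$ |
| $i\ge2$ | $(1,-\frac12,-\frac12)$ | $(0,\frac12,-\frac12)$ | $(0,0,0)$ |

Each weight vector sums to zero, and all transition probabilities are multiples of $1/18$.

With reward $\kappa(y)a$, the ladder is an ordinary MDP with $3n+3$ states. Substitution in (1) shows that its soft solution is $\alpha_\tau(y,a)=\kappa(y)a+\tau g(y,a)+\tau\Lambda$.

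**Theorem 1.** *For every $\gamma\in(0,1)$ and every $(a_1,\dots,a_n)\in\{\pm1\}^n$, there is a nonempty open subinterval of $I$ on which $a_i$ is the unique maximizer of $\alpha_\tau((i,1),\cdot)$ for all $i=1,\dots,n$.*

*Proof.* At level zero, $u(0,\cdot)=\big(L(1/\tau),L(1/(2\tau)),0\big)$. For $i\ge1$, define
$$o_i=\frac\gamma3\mathbf 1^\top u(i-1,\cdot),\qquad d_i=\frac\gamma3w_{i,1}^\top u(i-1,\cdot),\qquad e_i=\frac\gamma3w_{i,2}^\top u(i-1,\cdot).$$
For $j=1,2,3$, the value $g((i,j),a)$ equals $o_i+ad_i$, $o_i+ae_i$ and $o_i$, respectively. Therefore
$$u(i,\cdot)=\big(o_i+L(d_i),\ o_i+L(e_i),\ o_i\big),$$
and the preferred action at $(i,1)$ is the sign of $d_i$. Inserting the weights gives
$$d_1=\frac\gamma9\big(\theta(\tau)-3\big)L\Big(\frac1{2\tau}\Big),\qquad e_1=\frac\gamma{18}L\Big(\frac1{2\tau}\Big),$$
$$d_{i+1}=\frac\gamma6\big(2L(d_i)-L(e_i)\big),\qquad e_{i+1}=\frac\gamma6L(e_i). \tag{6}$$

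Every $e_i$ is positive, so $r_i:=d_i/e_i$ is continuous in $\tau$. Since $L$ is even and $L(0)=0$, equation (6) yields
$$r_i=\pm1\ \Longrightarrow\ r_{i+1}=1,\qquad\qquad r_i=0\ \Longrightarrow\ r_{i+1}=-1. \tag{7}$$

We now construct nested closed intervals $I_i$ such that $r_i$ equals $-1$ at one endpoint of $I_i$ and $+1$ at the other. Since $r_1=2(\theta-3)$, a suitable $I_1\subset I$ exists by (5).

Given $I_i$, let $\tau'$ be the endpoint at which $r_i=a_i$. Let $\tau''$ be the zero of $r_i$ in $I_i$ closest to $\tau'$, and let $I_{i+1}$ be the interval between these two points. Then $r_i$ has sign $a_i$ in the interior of $I_{i+1}$. For $i<n$, the endpoint property of $I_{i+1}$ follows from (7). The interior of $I_{n+1}$ is the required interval. ∎

A two-action MDP has only $2^{|S|}$ deterministic stationary policies, so Theorem 1 is optimal up to the constant in the exponent.

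### 4.2 Hardness of Approximation

**Theorem 2.** *Fix $\gamma,\varepsilon\in(0,1)$. There is a constant $v>0$ such that, for rational two-action POMDPs with $J^\star=v$, it is NP-hard to distinguish the following cases:*

- *(Yes) $J(\tau)=J^\star$ on a nonempty open subinterval of $I$;*
- *(No) $J(\tau)\le\varepsilon J^\star$ for every $\tau>0$.*

*This remains true when an optimal policy is supplied with the input.*

*Proof.* Take a formula on $n$ variables as in Fact 1, and identify the action $+1$ with the value true. Choose an integer $\ell$ with $(1-\eta)^\ell\le\varepsilon$, and put $k=3\ell$. A *test* is an $\ell$-tuple of clauses, viewed as a list of $k$ literals. There are polynomially many tests.

We extend the ladder by an initial state and by states $(C;a_1,\dots,a_r)$, where $C$ is a test, $0\le r\le k$, and $a_1,\dots,a_r\in\{\pm1\}$. The transitions are as follows.

- The initial state has stake zero. It moves to $(C;\emptyset)$ for a uniformly random $C$, regardless of the action.
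- A state $(C;a_1,\dots,a_r)$ with $r<k$ has stake zero. Let $i$ be the index of the variable in the $(r+1)$th literal of $C$. Under action $a$, the next state is $(C;a_1,\dots,a_r,a)$ with probability $\frac12$. Otherwise it is drawn from $P((i,1),a,\cdot)$.
- A state with $r=k$ is absorbing and has stake $1$. It is open if and only if the recorded answers make at least one literal true in each of the $\ell$ clauses.

All other states are closed, and each closed state is its own label. Thus only the coin is hidden. This coin POMDP can be constructed in polynomial time.

Under every policy, a state with $r=k$ is reached with probability $2^{-k}$, and this happens at stage $k+1$. By Lemma 1, every return is at most
$$v:=\gamma^{k+1}2^{-k}.$$
The policy that makes each queried literal true and then matches the coin attains this bound. Hence $J^\star=v$.

We next determine the soft QMDP policy. No transition leaves the ladder, so the values of $u$ on it are unchanged. At every state with $r=k$, we have $u=HL(1/\tau)$, whether or not the state is open. Backward induction shows that $u(C;a_1,\dots,a_r)=:u_{C,r}$ is independent of the recorded answers, and that
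$$g\big((C;a_1,\dots,a_r),a\big)=\frac\gamma2u_{C,r+1}+\frac12(o_i+ad_i).$$

Thus, whenever variable $i$ is queried, soft QMDP answers $+1$ if $d_i\ge0$ and $-1$ otherwise. These answers form a single assignment determined by $\tau$. If that assignment satisfies a fraction $\phi(\tau)$ of the clauses, then Lemma 1 gives
$$J(\tau)=v\,\phi(\tau)^\ell.$$

For a satisfiable formula, Theorem 1 provides an open subinterval of $I$ on which $\phi=1$. In the other case of Fact 1, we have $\phi(\tau)^\ell\le(1-\eta)^\ell\le\varepsilon$ for every $\tau>0$. ∎

Since $L(x)\le x^2/2$, the gaps in (6) decrease doubly exponentially for $\tau\in I$. Theorems 1 and 2 therefore describe the exact fixed point and do not apply to a solver stopped at a fixed tolerance. The next construction needs only polynomially many bits when the horizon is polynomial.

## 5 Temperature Selection on a Fixed POMDP

We now fix the model and let the horizon grow. The belief update carries out a computation, and the temperature supplies its nondeterministic choices.

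### 5.1 A Machine with Linear Tests

Consider the machine $\mathcal U$ of Fact 2. As in [17], a stack holding bits $s_1s_2\cdots s_r$, with $s_1$ on top, is encoded by
$$\zeta=\sum_{j=1}^r(2s_j+1)4^{-j}.$$
This number is $0$ for the empty stack. It lies in $[\frac14,\frac12)$ if $s_1=0$ and in $[\frac34,1)$ if $s_1=1$.

The register vector is $\mathbf v=(1,\zeta_1,\zeta_2,m,h)$. Initially, $\zeta_1$ encodes the input, $\zeta_2=0$, $m=3$ and $h=\frac14$.

Each instruction $q$ evaluates a test. Its outcome is $a=+1$ if the test is nonnegative and $a=-1$ otherwise. The instruction then updates the registers and passes control to $\delta(q,a)$.

| Instruction | Test | Update |
|---|---|---|
| push bit $s$ on stack $j$ | $1$ | $\zeta_j\leftarrow(\zeta_j+2s+1)/4$ |
| branch on whether stack $j$ is empty | $\zeta_j-\frac18$ | none |
| pop nonempty stack $j$ and branch | $\zeta_j-\frac58$ | $\zeta_j\leftarrow4\zeta_j-2-a$ |
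| guess | $\theta-m$ | $(m,h)\leftarrow(m+ah,\ h/2)$ |
| start, accept, reject | $1$ | none |

The accept and reject instructions loop forever. When the test is the constant $1$, we set $\delta(q,-1)=\delta(q,+1)$, with one exception: $\delta(\text{start},-1)=\text{accept}$. A run of the machine never takes this branch.

Every real $\theta$ determines a legal run of $\mathcal U$. The guesses perform bisection on $[5/2,7/2]$, so every sequence of $n$ guesses is produced by an open interval of values of $\theta$ of length $2^{-n}$.

Because the first register is $1$, every test has the form $\theta f_q(\mathbf v)+\tilde f_q(\mathbf v)$ for rational linear forms $f_q$ and $\tilde f_q$. Likewise, every update is $\mathbf v\leftarrow U_{q,a}\mathbf v$ for a rational matrix $U_{q,a}$. Define
$$E_q\mathbf v:=\big(f_q(\mathbf v),\tilde f_q(\mathbf v),\mathbf v\big)\in\mathbb R^7,\qquad M_{q,a}:=\rho\,E_{\delta(q,a)}U_{q,a}\Pi,$$
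where $\Pi$ keeps the last five coordinates. We fix a rational $\rho\in(0,1]$ small enough that all entries of all the matrices $M_{q,a}$ lie in $[-1,1]$.

### 5.2 The POMDP and Its Hardness

A base state is a pair $(q,\xi)$, where $q$ is an instruction. The component $\xi$ is either a *data state* $(i,\sigma)\in\{1,\dots,7\}\times\{\pm1\}$ with stake zero, or one of the states $[0]$, $[\frac12]$ and $[1]$ with the indicated stake. Put $\kappa_1=1$, $\kappa_2=\frac12$ and $\kappa_i=0$ for $i\ge3$.

Under action $a$, the first component moves to $\delta(q,a)$. The second moves as follows.

- From $[\kappa]$, it moves to $[1]$.
- From $(i,\sigma)$, it moves to $(i',\sigma')$ with probability $\big(1+\sigma\sigma'M_{q,a}(i',i)\big)/28$. These probabilities sum to $\frac12$. With the remaining probability, it moves to $[\kappa_i]$ if $a\sigma=1$ and to $[0]$ otherwise.

A state is open exactly when $q=\text{accept}$. All closed states have the same label. The resulting coin POMDP depends neither on $\gamma$ nor on the input of $\mathcal U$.

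**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For the above POMDP, consider the problem of distinguishing the following cases, given a rational initial belief and an integer $H\ge2$ with $\gamma=1-1/H$:*

- *(Yes) $J(\tau)\ge1-\varepsilon$ on a nonempty open subinterval of $I$;*
- *(No) $J(\tau)=0$ for every $\tau>0$.*

*This problem is NP-hard when $H$ is given in unary and NEXP-hard when $H$ is given in binary. One fixed policy has return at least $1-\varepsilon$ on all instances used in these reductions.*

*Proof.* We first compute the action gaps. Consider functions $u$ that are independent of $q$ and, on data states, of $\sigma$. For such a function,
$$g\big((q,[\kappa]),a\big)=\gamma u([1]),$$
$$g\big((q,(i,\sigma)),a\big)=\frac\gamma{14}\sum_{i'}u(i')+\frac\gamma4\big(u([\kappa_i])+u([0])\big)+\frac\gamma4\,a\sigma\big(u([\kappa_i])-u([0])\big).$$
The matrix $M_{q,a}$ has canceled in the sum over $\sigma'$. Reversing $\sigma$ only exchanges the two actions, so the contraction in (3) preserves this subspace of functions. Its fixed point therefore lies in the subspace. By (3), the fixed point also satisfies $u([\kappa])-u([0])=L(\kappa/\tau)$.

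Let $\mathbf v_0$ be the initial register vector for a given input. We choose the initial belief on base states as
$$b_0\big(\text{start},(i,\sigma)\big)=\frac1{14}\Big(1+\frac\sigma3(E_{\text{start}}\mathbf v_0)_i\Big).$$
The entries of $E_{\text{start}}\mathbf v_0$ lie in $[0,3]$, so this is a probability distribution. Its bit length is linear in the input length.

The instruction $q_t$ is determined by the past actions. Until it equals accept, the observations carry no information. During this period, define
$$x_t(i):=b_t\big(q_t,(i,+1)\big)-b_t\big(q_t,(i,-1)\big).$$
The transition probabilities give $x_{t+1}=\frac1{14}M_{q_t,a_t}x_t$. Hence, for any action sequence,
$$x_t=\frac1{21}\Big(\frac\rho{14}\Big)^tE_{q_t}\mathbf v_t,\qquad\text{where } \mathbf v_{t+1}=U_{q_t,a_t}\mathbf v_t.$$

By Lemma 1 and the above formulas for $g$,
$$\begin{aligned}
b_t^\top(\alpha_{\tau,+1}-\alpha_{\tau,-1})&=\frac{\gamma\tau}2\Big(L\Big(\frac1\tau\Big)x_t(1)+L\Big(\frac1{2\tau}\Big)x_t(2)\Big)\\
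&=\frac{\gamma\tau}{42}L\Big(\frac1{2\tau}\Big)\Big(\frac\rho{14}\Big)^t\Big(\theta(\tau)f_{q_t}(\mathbf v_t)+\tilde f_{q_t}(\mathbf v_t)\Big).
\end{aligned} \tag{8}$$
This is a positive multiple of the current test. By induction on $t$, soft QMDP executes exactly the run of $\mathcal U$ determined by $\theta(\tau)$.

If this run never accepts, then $J(\tau)=0$ by Lemma 1. Suppose instead that it accepts by stage $n$. For $t\ge1$, the stake at stage $t$ is $1$ unless $\xi_{t-1}$ is a data state. That event has probability $2^{-(t-1)}$ under every policy. Thus $\sum_{t\ge0}\Pr(\kappa(y_t)\ne1)\le3$, and (4) gives
$$J(\tau)\ge\gamma^n-\frac3H\ge1-\frac{n+3}H. \tag{9}$$

Now take a language in NP or NEXP, together with a nondeterministic machine all of whose runs obey the corresponding time bound. For a given input, Fact 2 provides a bound $n\ge1$ on the running time of $\mathcal U$. Set $H=(n+3)\lceil1/\varepsilon\rceil$. This integer is polynomially bounded for NP and has polynomially many bits for NEXP.

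If the input belongs to the language, an open interval of values of $\theta$ produces an accepting run. By (5), continuity and (9), we obtain a Yes instance. Otherwise no run accepts, and we obtain a No instance.

Finally, consider the policy that first plays $-1$ and then matches the coin. It reaches accept at stage $1$. The calculation in (9) shows that its return is at least $1-4/H\ge1-\varepsilon$. ∎

The NP reduction also applies to the task of finding a temperature. Suppose that an algorithm outputs a rational $\tau$ with $J(\tau)>0$ whenever one exists. Computing $\theta(\tau)$ within $2^{-n-2}$ leaves at most two possibilities for the first $n$ guesses. Simulating both takes polynomial time and decides membership in the language. Thus, unless P = NP, no selection rule running in time polynomial in $H$ and the input length can guarantee any positive fraction of $\sup_\tau J(\tau)$.

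Theorems 2 and 3 extend to the FIB and KL variants considered in [1], as shown in Appendix B.

### 5.3 Inexact Fixed Points

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12)$. There is a constant $C$ with the following property. In the instances of Theorem 3, replace each $\alpha_\tau$, $\tau\in I$, by an arbitrary vector within $2^{-CH}$ of it in $\|\cdot\|_\infty$. In a Yes instance, the resulting greedy policy has return at least $1-\varepsilon$ for some $\tau\in I$. In a No instance, its return is at most $\varepsilon$ for all $\tau\in I$.*

*Proof.* For $\tau\in I$ and $H\ge2$, the factor multiplying the test in (8) is at least $2^{-C_0(t+1)}$ for an absolute constant $C_0$. Along a legal run, every test other than a guess has absolute value at least $\frac18$, and both outcomes of a guess are legal. For sufficiently large $C$, the perturbed policy therefore follows a legal run for $t_0=\lceil H\ln(1/\varepsilon)\rceil$ stages. In a No instance, its return is at most $\gamma^{t_0}\le\varepsilon$ by (4).

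In a Yes instance, choose $\tau\in I$ such that $\theta(\tau)$ is the midpoint of an accepting bisection interval of length $2^{-n}$. Every guess test then has absolute value at least $2^{-n-1}$, where $n\le H$. For sufficiently large $C$, the perturbed policy follows the accepting run. It also matches the coin at open states with positive stake, where the action gap is at least $1$. Hence (9) still holds. ∎

For $\tau\in I$, ordinary fixed-point iteration from zero reaches this accuracy in $O(H^2)$ steps. The fixed-point computation is therefore already polynomial, and accelerating it cannot remove the NP-hardness of tuning.

## 6 Softmax Execution

We now show that the hardness depends on the maximization in (2). For $\lambda\in(0,1]$, consider the randomized policy
$$\mu_\tau(a\mid b)\ \propto\ \exp\Big(\frac{b^\top\alpha_{\tau,a}}{\lambda\tau}\Big), \tag{10}$$
and denote its return by $J_\lambda(\tau)$. The results below concern the cost of tuning this policy. They do not compare its best return with that of (2).

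### 6.1 Upper Bound

The following estimate uses the likelihood-ratio formula [23].

**Theorem 4.** *For every POMDP with $|R|\le1$ and all $\tau,\tau'>0$,*
$$|J_\lambda(\tau)-J_\lambda(\tau')|\le\frac{4H^{3/2}\ln|A|}{\lambda}\,\Big|\ln\frac{\tau}{\tau'}\Big|.$$

*Proof.* By the implicit function theorem, $\alpha_\tau$ is smooth in $\tau$. Let $\phi_s(a)\propto e^{\alpha_\tau(s,a)/\tau}$, and let $\mathcal H$ denote entropy. Differentiating the fixed-point equation gives
$$\partial_\tau\alpha_\tau(s,a)=\gamma\sum_{s'}T(s,a,s')\Big(\mathcal H(\phi_{s'})+\sum_{a'}\phi_{s'}(a')\,\partial_\tau\alpha_\tau(s',a')\Big).$$
Since $0\le\mathcal H\le\ln|A|$, we obtain $0\le\partial_\tau\alpha_\tau\le\Lambda$.

Define the score $\psi(b,a):=\tau\,\partial_\tau\ln\mu_\tau(a\mid b)$. It equals
$$\lambda^{-1}b^\top\partial_\tau\alpha_{\tau,a}-\ln\mu_\tau(a\mid b)$$
minus the mean of this expression under $\mu_\tau(\cdot\mid b)$. The first term has standard deviation at most $\Lambda/(2\lambda)$. The second exceeds $x$ with probability at most $|A|e^{-x}$, so its second moment is at most
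$$\int_0^\infty2x\min\{1,|A|e^{-x}\}\,dx\le(\ln|A|+2)^2.$$
Thus the score has mean zero and standard deviation at most
$$B:=\frac\Lambda{2\lambda}+\ln|A|+2\le\frac{4H\ln|A|}\lambda.$$

The map from histories to beliefs does not depend on $\tau$. Consequently,
$$\tau\,\partial_\tau\mathbb E[R(s_t,a_t)]=\mathbb E\Big[R(s_t,a_t)\sum_{j=0}^t\psi(b_j,a_j)\Big].$$
The scores are martingale differences, so the Cauchy–Schwarz inequality bounds the absolute value of this expression by $B\sqrt{t+1}$. Jensen's inequality gives $(1-\gamma)\sum_t\gamma^t\sqrt{t+1}\le\sqrt H$. Integrating with respect to $\ln\tau$ and summing over $t$ proves the claim. ∎

**Corollary 2.** *For a rational POMDP, a temperature that maximizes $J_\lambda$ over $[2^{-p},2^p]$ to within $\varepsilon$ can be found with probability at least $2/3$ in time polynomial in the model size, $H$, $p$, $1/\lambda$ and $1/\varepsilon$.*

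*Proof.* By Theorem 4, a geometric grid of $O\big(1+pH^{3/2}\ln|A|/(\lambda\varepsilon)\big)$ points contains an $\varepsilon/2$-optimal temperature. It suffices to evaluate each grid point within $\varepsilon/4$.

Truncating after $t_0=\lceil H\ln(12/\varepsilon)\rceil$ stages changes the return by at most $\varepsilon/12$. An error of $\lambda\tau\eta'$ in the $\alpha$-vectors changes each action distribution by at most $2\eta'$ in total variation. For $\eta'=\varepsilon/(48t_0)$, it changes the truncated return by at most $\varepsilon/12$.

Fixed-point iteration reaches this accuracy in polynomial time, and beliefs up to stage $t_0$ have polynomial bit length. By Hoeffding's inequality and a union bound, polynomially many simulations estimate all truncated returns within $\varepsilon/12$. ∎

The bound on $\partial_\tau\alpha_\tau$ also explains the small action gaps in Sections 4 and 5. A greedy decision with margin $\Delta$ cannot change until the temperature moves by at least $\Delta/\Lambda$.

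### 6.2 Lower Bound

**Theorem 5.** *There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for all sufficiently large integers $H$. Suppose that a finite set $G\subset I$ satisfies*
$$\max_{\tau\in G}J_1(\tau)\ge\max_{\tau\in I}J_1(\tau)-\varepsilon_0$$
*for every four-action POMDP with $|R|\le1$ and $\gamma=1-1/H$. Then $|G|\ge c_0H^{3/2}$.*

*Proof.* Fix $\theta_0\in[5/2,7/2]$. We construct a coin POMDP with actions $(\text{wait},\pm1)$ and $(\text{enter},\pm1)$, where the second coordinate is the sign of the action.

A base state is $(q,\xi)$. The counter $q$ records the number of stages elapsed and the sum of the signs played, and it stops changing at stage $H$. The state is open exactly when the counter has stopped and this sum has absolute value at most $2\sqrt H$.

The component $\xi$ is either an absorbing state $[\kappa]$ with stake $\kappa\in\{0,\frac12,1\}$, or a *waiting state* $(\sigma,k)\in\{\pm1\}^2$ with stake zero. We call $k$ the key. From $(\sigma,k)$, the transitions are as follows.

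- The action $(\text{wait},s)$ leads to $(s,k')$, where $k'$ is a fresh uniform key.
- The action $(\text{enter},-k)$ leads to $[0]$.
- The action $(\text{enter},k)$ leads to $[\frac12]$ if $\sigma=-1$. If $\sigma=+1$, it leads to $[1]$ with probability $1/\theta_0$ and to $[0]$ otherwise.

The label of a closed state shows all of the base state except the key. The process starts with $\sigma=+1$ and a uniform key.

The function $u$ depends on neither the counter nor the key. Write $u_\sigma$ for its value at a waiting state, and put
$$V_+=\frac{HL(1/\tau)}{\theta_0},\qquad V_-=HL\Big(\frac1{2\tau}\Big),\qquad V=\max\{V_+,V_-\}.$$
Equation (3) becomes
$$4e^{u_\sigma}=W+e^{\gamma V_\sigma},\qquad W:=e^{\gamma u_+}+e^{\gamma u_-}+1.$$
Since $u\ge0$, we have $W\le W/2+e^{\gamma V}/2+1$, and hence $W\le3e^{\gamma V}$. It follows that
$$|u_+-u_-|\ge1-e^{-|u_+-u_-|}=\frac{|e^{\gamma V_+}-e^{\gamma V_-}|}{W+e^{\gamma V}}\ge\frac{1-e^{-\gamma|V_+-V_-|}}4. \tag{11}$$
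For $\tau\in I$, the inequality $L(1/2)>0.12$ gives
$$V\ge0.12H,\qquad |V_+-V_-|\ge\frac H{30}|\theta(\tau)-\theta_0|. \tag{12}$$

At a closed waiting state, the exponents in (10) are, up to a common constant, $\gamma u_s$ for $(\text{wait},s)$ and $\gamma V_\sigma/2$ for either entering action. Since $\max_su_s\ge\gamma V-\ln4$, the probability of entering is at most
$$8e^{-\gamma(\gamma-1/2)V}=e^{-\Omega(H)}.$$
Up to an error $o(1)$ in total variation, uniformly in $\tau$ and $\theta_0$, the first $H$ actions are therefore waiting actions with independent signs of mean $\nu=\tanh\big(\gamma(u_+-u_-)/2\big)$. By (11) and (12), there is an absolute constant $c_1>0$ such that
$$|\nu|\ge c_1\min\{1,\ H|\theta(\tau)-\theta_0|\}. \tag{13}$$

By (5), some $\tau\in I$ satisfies $\theta(\tau)=\theta_0$. At this temperature, $V_+=V_-$ and $\nu=0$. Chebyshev's inequality shows that the process is in an open waiting state at stage $H$ with probability at least $\frac34-o(1)$.

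The agent then enters with the correct key with probability $e^{\gamma V}/(W+e^{\gamma V})\ge\frac14$. Having done so, it reaches a positive stake with probability at least $\frac27$, after which it earns at least $\frac12\tanh\frac12$ per stage in expectation. All other conditional expected rewards are nonnegative. Thus, for large $H$,
$$J_1(\tau)\ge\Big(\frac34-o(1)\Big)\frac{\gamma^{H+1}}{28}\tanh\frac12>0.004.$$

Now suppose that $|\theta(\tau)-\theta_0|\ge CH^{-3/2}$, where $C>2/c_1$ and $H\ge C^2$. Then (13) gives $H|\nu|\ge c_1C\sqrt H$. By Chebyshev's inequality, an open state is reached with probability at most $(c_1C-2)^{-2}+o(1)$. For a sufficiently large absolute constant $C$, equation (4) yields $J_1(\tau)<0.002$.

Take $\varepsilon_0=0.002$. Every $\theta_0\in[5/2,7/2]$ must then lie within $CH^{-3/2}$ of $\theta(G)$. Therefore $|G|\ge H^{3/2}/(2C)$. ∎

## 7 Conclusions

We showed that selecting the temperature of soft QMDP is NP-hard both for a fixed discount factor and for a fixed model, even on instances with explicit optimal or nearly optimal policies. Unless P = NP, an efficient selection rule with a return guarantee must therefore restrict the model or change the policy. Softmax execution is one such change, and for it the horizon exponent of a model-independent grid is exactly $3/2$.

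Our examples are worst-case constructions with very small action gaps. Two remaining questions are $(i)$ whether greedy tuning becomes tractable after a random perturbation of the model, and $(ii)$ which structural properties explain the gains observed on the benchmarks of [1].

## Appendix A: Proof of Lemma 1

Let $\alpha$ be the vector in statement 1. We claim that
$$\tau\ln\sum_ae^{\alpha((y,c),a)/\tau}=\tau\big(u(y)+\ln|A|+\Lambda\big)$$
for both values of $c$. If $\kappa(y)=0$, this follows directly from (3). If $\kappa(y)>0$, then $g(y,a)$ is independent of $a$. The signs are balanced, so reversing $c$ only permutes the terms of the sum, and the claim again follows from (3). Since $\gamma(\ln|A|+\Lambda)=\Lambda$, substitution in (1) gives $F_\tau\alpha=\alpha$. This proves statement 1.

At a closed state, the current coin is fair and independent of the history and the base state. Averaging over it proves statement 2.

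At an open state, the reward is at most $\kappa(y)$, with equality when the agent matches the coin. Together with statement 2, this proves (4) and its equality case. At an open state with positive stake, the agent knows $(y,c)$ and $g(y,a)$ is independent of $a$. By statement 1, the policy (2) then matches the coin. ∎

## Appendix B: Soft FIB and KL Regularization

The soft FIB operator of [1] is
$$(F^{\mathrm{FIB}}_\tau\alpha)(s,a)=R(s,a)+\gamma\sum_z\tau\ln\sum_{a'}\exp\Big(\frac1\tau\sum_{s'}T(s,a,s')O(s',a,z)\alpha(s',a')\Big).$$
The KL-regularized operators, kQMDP and kFIB, replace the sum over $a'$ by an average.

**Proposition 1.** *Theorems 2 and 3 hold for kQMDP, soft FIB and kFIB, with a different fixed POMDP in Theorem 3 for the last two methods.*

*Proof.* Each of these operators is a $\gamma$-contraction satisfying $F(\alpha+t\mathbf 1)=F\alpha+\gamma t\mathbf 1$. Replacing sums by averages changes the operator by a constant. It therefore changes the fixed point by a constant and leaves the greedy policy unchanged. It remains to treat soft FIB.

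In our POMDPs, the observation is a deterministic function of the state reached. The transition probabilities have a common denominator $D$, which is polynomially bounded in Theorem 2 and constant in Theorem 3. We can thus write the next state as $f(s,a,\omega)$, where $\omega$ is uniform on $\{1,\dots,D\}$.

Enlarge the state to $(s,\omega)$, with $\omega$ hidden. Action $a$ leads to $(f(s,a,\omega),\omega')$, where $\omega'$ is fresh and uniform. Rewards and observations ignore $\omega$, so every history-dependent policy has the same return as before.

Let $\alpha$ be the soft FIB solution of the enlarged model, and let $\bar\alpha(s,a)$ be its average over $\omega$. Given $(s,\omega)$ and $a$, exactly one observation is possible. Hence
$$\alpha((s,\omega),a)=R(s,a)+\gamma\tau\ln\sum_{a'}e^{\bar\alpha(f(s,a,\omega),a')/\tau}+\gamma\tau(|Z|-1)\ln|A|.$$
Averaging over $\omega$ shows that $\bar\alpha-F_\tau\bar\alpha$ is constant. Therefore $\bar\alpha-\alpha_\tau$ is constant.

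Under every reachable belief, $\omega$ is uniform and independent of $s$. Soft FIB on the enlarged model thus selects the same actions as soft QMDP on the original model. ∎
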